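# Bayesian Penalty Mixing: The Exact Trade-off Between the Mode and the Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract** A hierarchical prior on a sparse vector supplies both a posterior distribution and a penalty. The hope behind Bayesian penalty mixing is that a hyperprior will tune the posterior and its mode as well as an oracle who knows the sparsity. We show that no hyperprior can do this, and we find the exact shortfall. Consider $n$ normal means, of which $p_n=o(n)$ are nonzero, and any mixture of i.i.d. symmetric unimodal priors. If the posterior contracts at the origin at rate $r_n$ in the loss $\|\cdot\|_q^q$, then the maximal quadratic risk of its mode is at least $(2-o(1))\,p_n\log\max\{n/p_n,(n/r_n)^{1/q}\}$. One fully Bayes Spike-and-Slab LASSO prior attains this bound at all sparsity levels at once. Consequently, a rate-adaptive mode forces a posterior of squared radius of order $n$ at the origin. A posterior that adapts in $\ell_2$ permits a minimax mode exactly when $p_n\le n^{1/2+o(1)}$. A posterior that adapts in $\ell_1$ leaves a mode that is no better than universal thresholding. A version of the lower bound holds in linear regression with an arbitrary design.

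## 1 Introduction

### 1.1 Modes versus Posteriors

Suppose that we observe

$$y_i=\beta_{0i}+\varepsilon_i,\qquad \varepsilon_i\overset{iid}{\sim}\mathcal N(0,1),\qquad i=1,\dots,n, \tag{1}$$

and judge an estimator by its maximal risk

$$R(\widehat\beta,p)=\sup_{\|\beta_0\|_0\le p}\mathsf E_{\beta_0}\|\widehat\beta-\beta_0\|^2 .$$

For $1\le p_n=o(n)$, the benchmark is

$$\inf_{\widehat\beta}R(\widehat\beta,p_n)=(2+o(1))\,p_n\log(n/p_n) \tag{2}$$

(Donoho et al., 1992; Johnstone, 2019, Chapter 8). It can be attained without knowing $p_n$ by false discovery rate thresholding and related non-separable penalties (Abramovich et al., 2006; Wu and Zhou, 2013; Su and Candès, 2016).

A prior density $\pi$ yields the penalty $\log\pi$, for which the penalized likelihood estimator is the posterior mode. It also yields a full posterior, and the two can differ greatly in quality. Castillo et al. (2015) showed that the Laplace prior that gives a good LASSO estimator gives a posterior that is far too diffuse. Negative results for other specific families are due to Bhattacharya et al. (2016), van der Pas et al. (2016) and Castillo and Mismer (2018).

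The Spike-and-Slab LASSO (SSL) was designed to remove this conflict. When its hyperparameters are tuned with knowledge of $p_n$, the mode and the posterior both achieve the minimax rate (Ročková, 2018). Ročková and George (2016) proposed to replace this oracle tuning by *Bayesian penalty mixing*, in which shared hyperparameters are integrated out. Under a signal strength condition, they showed that a beta prior on the mixing weight reproduces the oracle weight inside the selection thresholds. They left open the simultaneous adaptation of the spike, and with it the removal of the oracle.

Other work gives adaptive posterior contraction (Ročková, 2018) and error bounds for mixed penalties in regression (Ročková and George, 2018; Feng and Zhang, 2019); see Bai et al. (2021) for a review. These results do not settle the underlying question. Is there *any* hyperprior, over *any* family of penalties, that does what the oracle does?

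### 1.2 The Price of Penalty Mixing

We call $\pi$ a *mixed prior* if

$$\pi(\beta)=\int\prod_{i=1}^n f_\eta(\beta_i)\,\mathrm d\nu(\eta),\qquad 0<\pi(0)<\infty, \tag{3}$$

where each $f_\eta\ge0$ is even and nonincreasing on $[0,\infty)$. The hyperparameter $\eta$ may be infinite-dimensional, and everything may depend on $n$. The prior may be improper as long as the posterior is proper. The class contains the LASSO, SCAD, MC+, the SSL, bounded normal scale mixtures, and their hierarchical versions with $\pi(0)<\infty$. If $\pi(0)=\infty$, as for the horseshoe, the origin is a global mode whatever the data.

Our main result, Theorem 4, is the following. Among mixed priors whose posterior concentrates on $\{\|\beta\|_q^q\lesssim r_n\}$ when $\beta_0=0$, the smallest possible risk of the mode is

$$(2+o(1))\;p_n\log\max\left\{\frac n{p_n},\ \Big(\frac n{r_n}\Big)^{1/q}\right\}. \tag{4}$$

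It is attained by a fully Bayes SSL prior that does not depend on $p_n$. We draw three conclusions.

- **No hyperprior matches the oracle.** If the mode is rate-adaptive, then the posterior at the origin gives exponentially small mass to every ball of squared radius $o(n)$ (Corollary 1). The defect of the Bayesian LASSO is thus shared by every adaptive mixed penalty.
- **There is a phase transition at $\sqrt n$.** If the posterior is rate-adaptive in $\ell_2$, the best mode is exactly minimax for $p_n\le\sqrt n$ and has risk $p_n\log n$ beyond. If it is rate-adaptive in $\ell_1$, the best mode has risk $2p_n\log n$ at every sparsity (Corollary 2).
- **Mixing helps even when $p_n$ is known.** With a rate-minimax posterior in $\ell_2$, a mixed penalty can attain the constant 2 in (2). The best constant for a separable penalty is 3 (Theorem 5).

Section 2 proves the lower bound. Section 3 constructs the prior that attains it, and Sections 4 and 5 study its mode and its posterior. Section 6 assembles the trade-off, and Section 7 closes with a discussion.

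We write $\|\cdot\|$ for the Euclidean norm, $\|\beta\|_q^q=\sum_i|\beta_i|^q$, and $\mathbf 1=(1,\dots,1)'$. The vector $v_A$ agrees with $v$ on $A$ and vanishes elsewhere. The standard normal density is $\phi$, and $\log_+=\max(\log,0)$. The letter $C$ denotes universal constants. Modes are arbitrary measurable selections.

## 2 A Lower Bound for All Mixed Penalties

In this section we allow the regression model $y=X\beta_0+\varepsilon$ with standard normal errors. The matrix $X$ has $n$ columns of norm at most one and any number of rows. Model (1) is the case $X=I$. Let $P$ be the projection onto the column space of $X$. The likelihood ratio satisfies

$$\Lambda(\beta)=\exp\{y'X\beta-\|X\beta\|^2/2\}\le\exp\{\|Py\|^2/2\}.$$

We ask very little of the posterior $\Pi(\cdot\,|\,y)$.

**Definition 1.** A prior has *resolution* $\delta$ if there are a data vector $y$ with $\|Py\|^2\le2n$ and a set $\mathcal C\subset\mathbb R^n$ of volume at most $\delta^n$ such that $\Pi(\mathcal C\,|\,y)\ge e^{-n}$.

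Contraction at the origin implies this property. The ball $\{\|\beta\|_q^q\le r\}$ has volume at most

$$\int e^{n-n\|\beta\|_q^q/r}\,\mathrm d\beta=\{c_q(r/n)^{1/q}\}^n,\qquad c_q=e\int e^{-|x|^q}\mathrm dx .$$

Moreover, $\mathsf P_0(\|Py\|^2>2n)\le(2/e)^{n/2}\le e^{-n/7}$. Hence

$$\mathsf E_0\,\Pi(\|\beta\|_q^q\le r\,|\,y)>2e^{-n/7}\quad\Longrightarrow\quad\pi\text{ has resolution }c_q(r/n)^{1/q}. \tag{5}$$

The following lemma is the key step. However the mixing is arranged, a fine resolution forces the penalty to dominate a fixed *separable* one.

**Lemma 1.** *If a mixed prior has resolution $\delta$, then for all $\beta\in\mathbb R^n$,*

$$\log\frac{\pi(0)}{\pi(\beta)}\ \ge\ \sum_{i=1}^n\rho(\beta_i),\qquad \rho(x)=\log_+\frac{\min(|x|,1)}{5\delta}.$$

*Proof.* Hölder's inequality with $n$ equal exponents, applied to (3), gives

$$\pi(\beta)\le\prod_{i=1}^n\Big\{\int f_\eta(\beta_i)^n\,\mathrm d\nu(\eta)\Big\}^{1/n}=\prod_{i=1}^n\pi(\beta_i\mathbf 1)^{1/n}. \tag{6}$$

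It therefore suffices to bound $\pi$ on the diagonal.

Take $y$ and $\mathcal C$ from Definition 1, and let $0<x\le1$. On the cube $[-x,x]^n$ we have $\pi\ge\pi(x\mathbf 1)$. Under the uniform law on this cube, $\log\Lambda$ has mean $-x^2\operatorname{tr}(X'X)/6\ge-n/6$. Jensen's inequality, used as in the evidence bound of Castillo et al. (2015), now yields

$$\pi(x\mathbf 1)(2x)^ne^{-n/6}\le\int\Lambda\pi\le e^n\int_{\mathcal C}\Lambda\pi\le e^{2n}\delta^n\pi(0).$$

Since $e^{13/6}/2<5$, we get $\{\pi(x\mathbf 1)/\pi(0)\}^{1/n}\le5\delta/x$. The left side is at most one, and it is even and nonincreasing in $|x|$. So for every real $x$,

$$\{\pi(x\mathbf 1)/\pi(0)\}^{1/n}\le e^{-\rho(x)}. \tag{7}$$

Insert (7) into (6). ∎

Each coefficient of size at least one thus costs about $\log(1/\delta)$, however many signals the data contain. We now turn this cost into risk.

**Theorem 1.** *Let $\pi$ be a mixed prior with resolution $\delta$, and assume $L:=2\log\{1/(5\delta)\}\ge1$. Let $\widehat\beta$ be any estimator whose posterior density is at least that of the origin. Then for every integer $p$ with $5n\delta\le p\le n$,*

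$$R(\widehat\beta,p)\ge p\,(L/4-7\sqrt L)\qquad\text{for every design }X, \tag{8}$$

$$R(\widehat\beta,p)\ge p\,(L-15L^{3/4})\qquad\text{for }X=I. \tag{9}$$

*Proof.* Put $d=5\delta=e^{-L/2}$. Let $\kappa=1$ when proving (9) and $\kappa=0$ when proving (8), so that $\|Xv\|^2\ge\kappa\|v\|^2$ for all $v$. Fix $a\in(1,2]$ and put $s=\sqrt{L/a}$.

Let $\beta_0$ have entries $\pm s$ on a set $S$ of size $p$ and zeros elsewhere. Averaging over signs shows that they can be chosen with $\|X\beta_0\|^2\le ps^2$. Write $v=\widehat\beta-\beta_0$ and $z=X'\varepsilon$. Each $z_i$ is centered normal with variance at most one.

The assumption on $\widehat\beta$ and Lemma 1 give

$$\sum_i\rho(\widehat\beta_i)\le\log\Lambda(\widehat\beta)=\tfrac12\|X\beta_0\|^2-\tfrac12\|Xv\|^2+z'\beta_0+z'v .$$

Define $\Psi_i(x)=\rho(x)+\frac a2(x-\beta_{0i})^2-z_i(x-\beta_{0i})$. Then

$$\sum_i\inf_x\Psi_i(x)\le\frac{pL}{2a}+z'\beta_0+\frac{a-\kappa}2\|v\|^2. \tag{10}$$

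First let $i\notin S$. For $|x|\le d$ we have $-\Psi_i(x)\le d|z_i|$. For $|x|\ge1$ we have $-\Psi_i(x)\le(z_i^2-L)/2$. In between, $-\Psi_i(x)\le|z_i||x|-\log(|x|/d)$. This bound is convex in $|x|$, so it is at most $\max\{d|z_i|,\,|z_i|-L/2\}$. In all cases,

$$-\Psi_i(x)\le d|z_i|+\tfrac12(z_i^2+1-L)_+ .$$

Since $\mathsf P(z_i^2>u)\le e^{-u/2}$, it follows that $\mathsf E\inf\Psi_i\ge-d-e^{(1-L)/2}\ge-3d$.

Now let $i\in S$. For $|x|\ge1$ we have $\Psi_i(x)\ge(L-z_i^2)/2$. For $|x|<1$,

$$\Psi_i(x)\ge\tfrac a2(s^2-2s)-|z_i|(s+1)\ge L/2-\sqrt{2L}-2|z_i|\sqrt L .$$

Hence $\mathsf E\inf\Psi_i\ge L/2-4\sqrt L$.

Taking expectations in (10) and using $nd\le p$, we obtain

$$(a-\kappa)\,\mathsf E_{\beta_0}\|v\|^2\ge p\,\{L(1-1/a)-14\sqrt L\}.$$

The choice $a=2$ gives (8), and $a=1+L^{-1/4}$ gives (9). ∎

*Remark 1.* Theorem 1 covers every global mode, and the output of every ascent algorithm started at zero. There is also a consequence for the selection thresholds of other local solutions when $X=I$. Let $\widehat\beta$ be a coordinatewise maximizer with $\pi(\widehat\beta)>0$ and $|\widehat\beta_i|\ge1$. Let $b$ be $\widehat\beta$ with its $i$th entry set to zero. Jensen's inequality under the law of $\eta$ given $\beta=b$ shows that $\pi(\widehat\beta)/\pi(b)\le\{\pi(\mathbf 1)/\pi(b)\}^{1/n}$. By (7), this forces $y_i^2\ge L-\frac2n\log\{\pi(0)/\pi(\widehat\beta)\}$.

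*Remark 2.* A proper mixed prior satisfies $\pi(x\mathbf 1)\le(2x)^{-n}$ for $x>0$. So (7), and with it Theorem 1, also holds with $\delta=\pi(0)^{-1/n}$. For the prior of Ročková and George (2016), with $\theta\sim\mathscr B(1,n)$ and spike parameter $\lambda_0$, this gives $\delta\le4/\lambda_0$. When $\lambda_0$ is a positive power of $n$, the factor $\log n$ in their risk bound therefore cannot be replaced by $\log(n/p_n)$.

## 3 A Fully Bayes Spike-and-Slab LASSO with Two Spikes

From here on $X=I$. Let $\psi_\lambda(x)=\frac\lambda2e^{-\lambda|x|}$. We use SSL densities $\theta\psi_1+(1-\theta)\psi_{\lambda_0}$, and mix over both $\theta$ and $\lambda_0$.

The construction rests on one observation. The posterior weighs hyperparameters by the *mass* of likelihood times prior, whereas the mode weighs them by its *height*. Two different spikes can therefore govern the two objects.

Put $c=e^{-15}$. For $0<u\le c$ and a standard exponential variable $Z$, define

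$$U_u=\min\Big\{u,\frac{1+Z}{1000\,n}\Big\},\qquad \mu_k(u)=\mathsf E\,U_u^k .$$

Given $\delta\in(0,1]$, set

$$\lambda=8/\delta,\qquad\omega=c/\lambda,\qquad w_0=\min\{\omega,1/(1000n)\},$$

$$D=\sqrt{2n\log(1/w_0)+2},\qquad\tau=\frac1{n(D+1)},\qquad\gamma=\frac1{w_0}+\frac1\tau\log\frac n{w_0}.$$

The function $h_{w,\gamma}(x)=we^{-|x|}+(1-w)e^{-\gamma|x|}$ is an SSL density rescaled to equal one at zero. Mixing under this normalization also appears in Feng and Zhang (2019). With $W=U_\omega$ and $V=U_c$, let

$$G(\beta)=\mathsf E\prod_{i=1}^nh_{W,\gamma}(\beta_i),\qquad F(\beta)=\mathsf E\prod_{i=1}^n\Big\{e^{-\lambda|\beta_i|}+\frac V\lambda e^{-|\beta_i|}\Big\},$$

and define

$$\pi_\delta(\beta)\ \propto\ G(\beta)+e^{-3n}F(\beta). \tag{11}$$

This is a proper fully Bayes SSL prior with slab parameter one and $\lambda_0\in\{\lambda,\gamma\}$. The prior odds $\theta/(1-\theta)$ equal $V$ in $F$, and $W\gamma/(1-W)\ge1$ in $G$. We will see that $G$ determines the mode, while $F$ determines the posterior whenever $\beta_0$ is sparse.

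We need two lemmas. The first concerns the hyperprior.

**Lemma 2.** *Let $0<u\le c$, $\mu_k=\mu_k(u)$ and $p\ge1$. Then*

1. *$\mu_{k+j}\ge\mu_k\mu_p$ for $k\ge0$ and $0\le j\le p$;*
2. *$\log(1/\mu_p)\le p\log\max(n/p,1/u)+1000p$;*
3. *$\mu_k\le(k+1)\mu_{k-1}/(1000n)$ for $k\ge1$;*
4. *$\mathsf P(U_u=u)\ge e^{-n}$.*

*Proof.* Chebyshev's integral inequality gives $\mu_{k+j}\ge\mu_k\mu_j$, and $\mu_j\ge\mu_p$ because $U_u\le1$. This is part 1. Parts 2 and 4 follow from $\mathsf P\{U_u\ge\min(u,x)\}\ge e^{-1000nx}$, with $x=p/n$ and $x=u$.

For part 3, put $b=1/(1000n)$. If $u\le b$, then $U_u=u$ and the claim is clear. Otherwise $U_u\ge b$, and $U_u$ has density $b^{-1}e^{-(x-b)/b}$ on $(b,u)$. Hence

$$\mu_k=b^k+\int_b^ukx^{k-1}e^{-(x-b)/b}\,\mathrm dx\le b\mu_{k-1}+kb\mu_{k-1}.\qquad∎$$

The second lemma concerns a single observation $y$ with mean $x$. Let $m_\ell=\psi_\ell*\phi$, and let $\mathsf E^\ell[\,\cdot\,|\,y]$ denote posterior expectation under the prior $\psi_\ell$.

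**Lemma 3.** *Let $\ell\ge1$ and $B=m_1/m_\ell$.*

1. *If $y\sim\mathcal N(0,1)$, then*
$$\mathsf EB(y)\le e,\qquad\mathsf E\,\mathsf E^\ell[x^2|y]\le2e/\ell^2,\qquad\mathsf E\{B(y)\,\mathsf E^1[x^2|y]\}\le2e .$$
2. *For all $y$,*
$$B(y)\ge1/e,\qquad\mathsf E^1[(x-y)^2|y]\le2,\qquad\mathsf E^\ell[(x-y)^2|y]\le7+4\log B(y).$$
3. *Under the prior proportional to $\psi_\ell+o\,\psi_1$, with $o>0$, we have $\mathsf E[(x-y)^2|y]\le13+4\log_+(1/o)$.*

*Proof.* By Jensen's inequality,

$$m_\ell(y)/\phi(y)=\int e^{yx-x^2/2}\psi_\ell(x)\,\mathrm dx\ge e^{-1/\ell^2}\ge1/e .$$

Bounding $\phi/m_\ell$ by $e$ in each of the three integrals gives part 1.

For part 2, take $y\ge0$ by symmetry, and put $g_\ell=-(\log m_\ell)'=y-\mathsf E^\ell[x|y]$. Then $g_\ell(0)=0$ and $g_\ell'=1-\operatorname{Var}^\ell(x|y)$. As $m_\ell$ is log-concave, both $g_\ell'$ and the posterior variance lie in $[0,1]$. Also $g_1\le1$, because $|\psi_1'|\le\psi_1$. This proves the bound for $\mathsf E^1$.

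Next, $\mathsf E^\ell[x|y]=\mathsf E^\ell[\,|x|\tanh(y|x|)\,|\,y]$, and the posterior law of $|x|$ decreases stochastically in $\ell$. Thus $g_\ell\ge g_1$, and

$$(\log B)'=g_\ell-g_1\ge(g_\ell-1)_+\ge(g_\ell-1)_+\,g_\ell' .$$

Since $B(0)\ge m_1(0)/\phi(0)\ge1/e$, integration gives $(g_\ell-1)_+^2\le2(1+\log B)$. In particular $B\ge1/e$. The last bound in part 2 follows from

$$\mathsf E^\ell[(x-y)^2|y]\le1+g_\ell^2\le3+2(g_\ell-1)_+^2 .$$

In part 3 the spike has posterior probability $1/(1+oB)$. The expectation is therefore at most $2+(7+4\log B)/(1+oB)$. Now use $\log B\le oB+\log_+(1/o)$. ∎

## 4 Risk of the Global Mode

We first show that the mode under $\pi_\delta$ matches the lower bound. No condition on signal strength is needed.

**Theorem 2.** *For all $n\ge1$, $\delta\in(0,1]$ and $1\le p\le n$, every global mode $\widehat\beta$ under $\pi_\delta$ satisfies*

$$R(\widehat\beta,p)\le p\Big\{\sqrt{2\log\max(n/p,\,1/\delta)}+C\Big\}^2 .$$

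*Proof.* Write $\mu_k=\mu_k(\omega)$, and let $S$ be the support of $\beta_0$. Put $t_i=(|y_i|-1)_+\operatorname{sign}(y_i)$ and $\xi_i=t_i^2/2$. Since $|y_i-t_i|\le1$,

$$y_ix-x^2/2-|x|\ \le\ t_ix-x^2/2\ =\ \xi_i-(x-t_i)^2/2, \tag{12}$$

with equality at $x=t_i$. For $A\subset\{1,\dots,n\}$ define

$$Q(A)=\mu_{|A|}\exp\Big(\sum_{i\in A}\xi_i\Big),\qquad Q^\star=\max_AQ(A).$$

Because $h_{w,\gamma}(0)=1$ and $h_{w,\gamma}(x)\ge we^{-|x|}$, we have $(\Lambda G)(t_A)\ge Q(A)$.

*Step 1: The component $F$ is negligible at the mode.* As $\lambda\ge8$, we have $(\lambda-1)^2/2\ge15+\log\lambda=\log(1/\omega)$. Hence $\exp\{(|y_i|-\lambda)_+^2/2\}\le\max(1,\omega e^{\xi_i})$. Maximizing each factor separately, and using $V/\lambda\le\omega$ and Lemma 2(4), we find

$$\Lambda F\le2^n\prod_i\max(1,\omega e^{\xi_i})=2^n\max_A\,\omega^{|A|}e^{\sum_{i\in A}\xi_i}\le(2e)^nQ^\star .$$

The mode maximizes $\Lambda G+e^{-3n}\Lambda F$, whose maximum is at least $Q^\star$. Therefore

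$$(\Lambda G)(\widehat\beta)\ge Q^\star/2. \tag{13}$$

*Step 2: Reduction to subset selection.* We have $Q^\star\ge w_0^n\exp(\sum_i\xi_i)$. By (12) and $h_{w,\gamma}(x)\le e^{-|x|}$, we also have $(\Lambda G)(\widehat\beta)\le\exp(\sum_i\xi_i-\|\widehat\beta-t\|^2/2)$. So (13) implies $\|\widehat\beta-t\|\le D$.

Let $\widehat A=\{i:|\widehat\beta_i|>\tau\}$. If $i\notin\widehat A$, then $|t_i|\le D+1$, and so $t_i\widehat\beta_i\le1/n$. If $i\in\widehat A$, then $e^{-(\gamma-1)\tau}\le w_0/n\le W/n$ gives

$$h_{W,\gamma}(\widehat\beta_i)\le e^{1/n}\,We^{-|\widehat\beta_i|}.$$

Applying (12) in every coordinate yields

$$(\Lambda G)(\widehat\beta)\le e\,Q(\widehat A)\exp\{-\|(\widehat\beta-t)_{\widehat A}\|^2/2\}.$$

Together with (13) and $n\tau^2\le1$, this shows that

$$Q(\widehat A)\ge e^{-2}Q^\star,\qquad\|\widehat\beta-t_{\widehat A}\|^2\le5. \tag{14}$$

*Step 3: Missed signals.* Let $J=S\setminus\widehat A$. By (14) and Lemma 2(1),

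$$e^2Q(\widehat A)\ge Q(\widehat A\cup J)\ge Q(\widehat A)\,\mu_p\,e^{\|t_J\|^2/2}.$$

Lemma 2(2) now gives, for every $y$,

$$\|t_J\|^2\le2p\log\max(n/p,1/\delta)+Cp. \tag{15}$$

*Step 4: False selections.* For $i\in\widehat A$, compare $\widehat A$ with $\widehat A\setminus\{i\}$. By (14) and Lemma 2(3),

$$e^{\xi_i}(|\widehat A|+1)\ge100\,n. \tag{16}$$

For $i\notin S$, direct integration gives $\mathsf Ee^{\xi_i}\le1+2\phi(1)<2$ and $\mathsf E\,\xi_ie^{\xi_i}=2\phi(1)<1$.

We decouple $\xi_i$ from $|\widehat A|$ by a leave-one-out device familiar from multiple testing (Benjamini and Yekutieli, 2001). For $i\notin S$, let $K_i$ be the largest $k\in\{0,\dots,n\}$ such that at least $k-p-1$ indices $l\notin S\cup\{i\}$ satisfy $e^{\xi_l}(k+1)\ge100n$. Then $K_i$ is independent of $y_i$, and $|\widehat A|\le K_i$ by (16).

If $k=p+1+j$ with $j\ge p+1$, then $k+1\le3j$. A union bound and Markov's inequality give

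$$\mathsf P(K_i=k)\le\binom nj\Big(\frac{6j}{100n}\Big)^j\le2^{-j}.$$

Thus $\mathsf EK_i\le Cp$. By (16), $\mathbb I(i\in\widehat A)\le e^{\xi_i}(K_i+1)/(100n)$, so

$$\mathsf E\|t_{\widehat A\setminus S}\|^2\le\sum_{i\notin S}\frac{2\,\mathsf E(\xi_ie^{\xi_i})\,\mathsf E(K_i+1)}{100n}\le Cp. \tag{17}$$

Finally, write

$$\widehat\beta-\beta_0=(\widehat\beta-t_{\widehat A})+t_{\widehat A\setminus S}-t_J+(t-\beta_0)_S .$$

The last term has mean square at most $4p$. Minkowski's inequality with (14), (15) and (17) completes the proof. ∎

## 5 Risk of the Entire Posterior

We next show that the posterior under $\pi_\delta$ is rate-adaptive down to the floor set by $\delta$. Under the loss $\|\cdot\|_q^q$, the minimax rate is $p\log^{q/2}(n/p)$; see Castillo and van der Vaart (2012).

**Theorem 3.** *For all $n\ge1$, $\delta\in(0,1]$, $q\in(0,2]$ and $0\le p\le n$, the posterior under $\pi_\delta$ satisfies*

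$$\sup_{\|\beta_0\|_0\le p}\mathsf E_{\beta_0}\int\|\beta-\beta_0\|_q^q\,\mathrm d\Pi(\beta\,|\,y)\le C\{1+n\delta^q+p\log^{q/2}(en/p)\},$$

*where the last term is zero for $p=0$.*

*Proof.* Let $\Pi_F$ and $\Pi_G$ be the posteriors under $F$ and $G$, with expectations $\mathsf E^F$ and $\mathsf E^G$. Then $\Pi=(1-\alpha)\Pi_F+\alpha\Pi_G$ for some $\alpha=\alpha(y)\in[0,1]$. Let $S$ be the support of $\beta_0$. In this proof, $\mu_k=\mu_k(c)$, $B_i=m_1(y_i)/m_\lambda(y_i)$ and $B_A=\prod_{i\in A}B_i$.

Under $F$, introduce the latent set $A$ of coordinates drawn from the slab. Its posterior probability is proportional to $\mu_{|A|}B_A$. Given $A$ and $y$, the coordinates are independent, with the posteriors of Lemma 3.

*Step 1: Null coordinates under $\Pi_F$.* The posterior of $V$ is its prior tilted by $\prod_i(1+VB_i)$. Let $\bar V$ be its mean. Lemma 2(3) gives

$$\bar V=\mathsf E^F\big[\mu_{|A|+1}/\mu_{|A|}\,\big|\,y\big]\le\frac{2+\mathsf E^F[\,|A|\,|\,y]}{1000n}.$$

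Let $\bar V_i$ be the mean obtained when the $i$th factor is omitted from the tilt. It is independent of $y_i$, and $\bar V_i\le\bar V$ because the omitted factor increases in $V$. In analogy with identity (21) of Ročková and George (2016),

$$\Pi_F(i\in A\,|\,y)=\frac{\bar V_iB_i}{1+\bar V_iB_i}\le\bar V_iB_i .$$

Let $N=\mathsf E_{\beta_0}\mathsf E^F[\,|A|\,|\,y]$. By Lemma 3(1),

$$N\le p+en\,\mathsf E\bar V\le p+(2+N)/2 .$$

Hence $N\le2p+2$ and $n\,\mathsf E\bar V\le p+1$. For $i\notin S$, we use Jensen's inequality on the spike and $|x|^q\le1+x^2$ on the slab. Lemma 3(1) then gives

$$\mathsf E_{\beta_0}\mathsf E^F[\,|\beta_i|^q\,|\,y]\le(2e/\lambda^2)^{q/2}+3e\,\mathsf E\bar V\le\delta^q+3e(p+1)/n. \tag{18}$$

*Step 2: Signal coordinates under $\Pi_F$.* Assume $p\ge1$. The map $A\mapsto A\cup S$ is at most $2^p$-to-one, and $\mu_{|A|}\le\mu_{|A\cup S|}/\mu_p$ by Lemma 2(1). Therefore

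$$\mathsf E^F[B_{S\setminus A}\,|\,y]=\frac{\sum_A\mu_{|A|}B_{A\cup S}}{\sum_A\mu_{|A|}B_A}\le\frac{2^p}{\mu_p}.$$

Lemma 3(2), Jensen's inequality and Lemma 2(2) show that, for every $y$,

$$\mathsf E^F[\,\|(\beta-y)_S\|^2\,|\,y]\le7p+4\,\mathsf E^F[\log B_{S\setminus A}\,|\,y]\le Cp\log(en/p).$$

Since $\mathsf E\|\varepsilon_S\|^2\le p$ and $\|v_S\|_q^q\le p^{1-q/2}\|v_S\|^q$, we conclude that

$$\mathsf E_{\beta_0}\mathsf E^F[\,\|(\beta-\beta_0)_S\|_q^q\,|\,y]\le Cp\log^{q/2}(en/p). \tag{19}$$

*Step 3: The component $\Pi_G$.* Given $W$, this component is a product SSL prior with odds at least one. Lemma 3(3) gives $\mathsf E^G[\,\|\beta-y\|^2\,|\,y]\le13n$, and so

$$\mathsf E^G[\,\|\beta-\beta_0\|_q^q\,|\,y]\le27n+2\|\varepsilon\|^2. \tag{20}$$

For $p>n/2$ this is enough.

For $p\le n/2$ we bound the weight $\alpha$. Lemma 3(2) gives $m_\gamma\le e\,m_1$, and we have $1/\gamma\le\omega$. Thus $h_{W,\gamma}*\phi\le2\omega m_1+2m_\gamma/\gamma\le8\omega m_1$. Combining this with Lemma 2(4) for $V$, we get

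$$\int\Lambda G\le\prod_i\frac{8\omega\,m_1(y_i)}{\phi(y_i)},\qquad\int\Lambda F\ge e^{-n}\prod_i\frac{2\{m_\lambda(y_i)+c\,m_1(y_i)\}}{\lambda\,\phi(y_i)}.$$

As $\omega=c/\lambda$, it follows that

$$\alpha\le e^{3n}\frac{\int\Lambda G}{\int\Lambda F}\le(4e^4)^n\prod_i\frac{cB_i}{1+cB_i}\le(4e^4)^n\prod_{i\notin S}cB_i .$$

By Lemma 3(1), $\mathsf E\alpha^2\le\mathsf E\alpha\le(4e^4)^n(ec)^{n/2}\le e^{-n}$. The Cauchy–Schwarz inequality and (20) bound the contribution of $\alpha\Pi_G$ by $Cne^{-n/2}\le C$. Adding (18) and (19) proves the theorem. ∎

## 6 The Exact Trade-off

We say that a sequence of posteriors *contracts at the origin at $\ell_q$-rate $r_n$* if, for some constant $M\ge1$,

$$\liminf_{n\to\infty}\ \mathsf E_0\,\Pi(\|\beta\|_q^q\le Mr_n\,|\,y)>1/2 .$$

This is implied by contraction at rate $r_n$, in the usual sense, over any class that contains the zero vector.

**Theorem 4.** *Fix $q\in(0,2]$ and a sequence $1\le r_n\le n$, and put*

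$$R_n^\star(p)=2p\log\max\{n/p,\ (n/r_n)^{1/q}\}.$$

*(a) Consider any sequence of mixed priors whose posteriors contract at the origin at $\ell_q$-rate $r_n$. For every $1\le p_n=o(n)$, their global modes satisfy*

$$R(\widehat\beta,p_n)\ge(1-o(1))\,R_n^\star(p_n).$$

*(b) The priors $\pi_\delta$ with $\delta=(r_n/n)^{1/q}$ have posteriors that contract at the origin at $\ell_q$-rate $r_n$. For every $1\le p_n=o(n)$, their global modes satisfy*

$$R(\widehat\beta,p_n)=(1+o(1))\,R_n^\star(p_n),$$

*and their posteriors contract uniformly over $\{\|\beta_0\|_0\le p_n\}$ at $\ell_q$-rate $r_n+p_n\log^{q/2}(n/p_n)$.*

*Proof.* (a) By (5), for large $n$ the prior has resolution $\delta_n=c_q(Mr_n/n)^{1/q}$. The corresponding value of $L$ is $L_n=(2/q)\log(n/r_n)+O(1)$.

If $p_n\ge5n\delta_n$, then $L_n\ge2\log(n/p_n)\to\infty$ and $R_n^\star(p_n)=p_n\{L_n+O(1)\}$. The claim follows from (9). Otherwise $R_n^\star(p_n)=p_n\{2\log(n/p_n)+O(1)\}$, and the claim follows from (2).

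(b) Since $n\delta^q=r_n\ge1$, both contraction statements follow from Theorem 3 and Markov's inequality. Theorem 2 gives the upper bound on the risk, and part (a) gives the lower bound. ∎

At the endpoint $r_n=n$, part (b) gives a fully Bayes SSL mode that is exactly minimax at every sparsity level, which is the goal set by Ročková and George (2016). This endpoint is in line with what is known for complexity penalties (Abramovich et al., 2007; Wu and Zhou, 2013). Our first corollary shows that a mixed penalty can reach it, even up to constants, only by giving up the posterior.

**Corollary 1.** *Suppose that the global modes of a sequence of mixed priors satisfy $R(\widehat\beta,p_n)=O\{p_n\log(n/p_n)\}$ for every $1\le p_n=o(n)$. Then for every $r_n=o(n)$ and all large $n$,*

$$\mathsf E_0\,\Pi(\|\beta\|^2\le r_n\,|\,y)\le2e^{-n/7}.$$

*The same holds in the regression model of Section 2.*

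*Proof.* We may assume $r_n\ge1$. Put $\delta_n=c_2\sqrt{r_n/n}$ and $L_n=2\log\{1/(5\delta_n)\}\to\infty$. Take $p_n=\lceil n/L_n\rceil$, so that $p_n=o(n)$ and $p_n\ge5n\delta_n$ for large $n$. If the claim failed along a subsequence, then (5) and (8) would give

$$\frac{R(\widehat\beta,p_n)}{p_n\log(n/p_n)}\ge(1/4-o(1))\frac{L_n}{\log L_n}\to\infty$$

along it, a contradiction. ∎

At the other end, call a posterior *adaptive in $\ell_q$* if it contracts at the minimax rate $p_n\log^{q/2}(n/p_n)$ for every $1\le p_n=o(n)$. The case $p_n=1$ implies contraction at the origin at rate $r_n=\log^{q/2}(en)$. Conversely, the prior of Theorem 4(b) with this $r_n$ has an adaptive posterior. This proves the second corollary.

**Corollary 2.** *Among mixed priors whose posterior is adaptive in $\ell_q$, the smallest possible risk of the global mode is*

$$(2+o(1))\,p_n\log\max\{n/p_n,\ n^{1/q}\},$$

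*and one prior sequence attains it for all $1\le p_n=o(n)$. In particular:*

- *For $q=2$, the mode can be exactly minimax if and only if $p_n\le n^{1/2+o(1)}$. For $p_n=n^{b+o(1)}$ with $1/2\le b<1$, the best ratio to the minimax risk is $1/\{2(1-b)\}$.*
- *For $q=1$, the best risk is $(2+o(1))\,p_n\log n$, which is that of universal soft thresholding.*
- *For $q<1$, the best risk exceeds that of universal soft thresholding by the factor $1/q$.*

### 6.1 The Separable Case

Suppose now that $p_n$ is known, and take $q=2$ and $r_n=p_n\log(n/p_n)$. Theorem 4(b) gives a mixed prior with a rate-minimax posterior and an exactly minimax mode. Our last result shows that non-separability is necessary for this.

**Theorem 5.** *Let $1\le p_n=o(n)$ and $r_n=p_n\log(n/p_n)$.*

*(a) Let $\pi(\beta)=\prod_if_n(\beta_i)$ be of the form (3). If its posterior contracts at the origin at $\ell_2$-rate $r_n$, then every global mode has $R(\widehat\beta,p_n)\ge(3-o(1))\,r_n$.*

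*(b) There is a separable SSL prior whose posterior contracts at $\ell_2$-rate $r_n$ uniformly over $\{\|\beta_0\|_0\le p_n\}$, and whose global mode has $R(\widehat\beta,p_n)=(3+o(1))\,r_n$.*

*Proof.* (a) Write $f=f_n$, $m=f*\phi$ and $r=Mr_n$. Draw $y$ under $\beta_0=0$, and then draw $\beta$ from the posterior. The pairs $(y_i,\beta_i)$ are i.i.d. with density $\phi(y)\phi(y-x)f(x)/m(y)$. For large $n$, the event $\|\beta\|^2\le r$ has probability at least $1/2$.

On this event at most $4r$ coordinates exceed $1/2$ in absolute value. Chebyshev's inequality for the binomial count gives $\zeta:=\mathsf P(|\beta_1|>1/2)\le Cr/n$. On the same event, at least $3n/4$ coordinates are bounded by $u=2\sqrt{r/n}$. Hence $\mathsf P(|\beta_1|\le u)\ge3/8$.

Put $H=\int_{-2}^2\phi(y)/m(y)\,\mathrm dy$. Since $\mathsf P(|y_1|>2)\le1/8$ and $2\phi(0)\le1$, the monotonicity of $f$ gives

$$1/4\le\mathsf P(|\beta_1|\le u,\ |y_1|\le2)\le u\,f(0)H,\qquad\zeta\ge\phi(3)f(1)H .$$

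Therefore $f(1)/f(0)\le C(r/n)^{3/2}=:e^{-T^2/2}$, where $T^2=(3+o(1))\log(n/p_n)$.

A global mode can have $|\widehat\beta_i|\ge1$ only if $e^{y_i^2/2}f(1)\ge f(0)$, and hence only if $|y_i|\ge T$. Give $p_n$ coordinates of $\beta_0$ the value $T-\sqrt T$. The risk is then at least

$$p_n(T-\sqrt T-1)^2\,\mathsf P(|\varepsilon_1|<\sqrt T)=(3-o(1))\,r_n .$$

(b) Take $f\propto h_{w,\ell}$ with $\ell=\sqrt{n/p_n}$ and $w=\ell^{-3}$. For large $n$, the prior odds $o=w\ell/(1-w)$ lie in $[p_n/n,\,2p_n/n]$. By Lemma 3(1), a null coordinate contributes at most $2e/\ell^2+2eo\le Cp_n/n$ to the expected posterior loss. By Lemma 3(3), a signal contributes at most $C\log(n/p_n)$. This proves contraction.

For the mode, (12) and $we^{-|x|}\le h_{w,\ell}(x)\le e^{-|x|}$ give

$$(\widehat\beta_i-t_i)^2\le2\log(1/w)=3\log(n/p_n).$$

The signals thus contribute at most $(3+o(1))\,r_n$ to the risk.

Now let $\Delta=\sqrt{2\log\{1/(2w)\}}$ and $x_0=\ell^{-1}\log(1/w)$, so that $x_0\le\Delta/2$ for large $n$. The function $\log h_{w,\ell}$ is convex and nonincreasing on $[0,\infty)$, and $h_{w,\ell}(x_0)\le2w$. Hence

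$$\log h_{w,\ell}(x)\le-\tfrac12\Delta^2\min(|x|/x_0,1)\le-\min(\Delta|x|,\ \Delta^2/2).$$

It follows that $\widehat\beta_i=0$ whenever $|y_i|<\Delta$. Since $|\widehat\beta_i|\le|y_i|$ always, the null coordinates contribute at most

$$n\,\mathsf E[\varepsilon_1^2\,\mathbb I(|\varepsilon_1|\ge\Delta)]\le Cn\Delta w=o(p_n).$$

Part (a) supplies the matching lower bound. ∎

## 7 Discussion

We have determined how much adaptivity a penalty can gain from a hyperprior. The limit comes from inequality (6). To concentrate at the origin, the posterior needs a tall prior peak, and in a mixture of i.i.d. priors the height of that peak is charged to every large coefficient. An oracle can lower the peak when there are many signals. A prior fixed in advance cannot.

The results concern modes of Lebesgue densities. They do not restrict posterior means, posterior medians, or the most probable model under a point-mass prior. They also do not cover priors tuned by the data, so an empirical Bayes choice of the spike is one way around the bound.

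The prior (11) was built to show that (4) is sharp, and its numerical constants are not meant for practice. For regression we have proved only the lower bound. Finding the exact trade-off for a given non-orthogonal design remains open.
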